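# When Causal Structure Replaces Repeated Measurement: Generic Identification of Misclassification Rates from a Known Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Each variable of a causal system may be recorded once, by its own error-prone source, with no gold standard. We ask which error rates a known causal graph identifies and how many repeated measurements the others need. Errors are independent across sources, and the misclassification matrices are unknown, positive and invertible. Identification means global uniqueness up to state labels, for almost every distribution of the true variables.

For binary variables we settle the question for every directed acyclic graph (DAG). A variable's sensitivity and specificity are identified exactly when it lies in a minimal d-separator and does not belong to an explicitly described exceptional pair. The exception arises because a conditional independence between two binary variables generically calibrates a conditioning set of any size other than two. The criterion holds without exceptions for DAGs whose variables have between $k\ge3$ and $(k-1)^2$ states. Its analogue holds for conditional-independence models with hidden confounding when all variables have $k\ge4$ states. In all three settings we determine the exact number of repeated measurements needed to identify the whole model.

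## 1 Introduction

Causal analyses often link records kept by different data holders. For example, one registry records a binary instrument $a$, a pharmacy records a treatment $t$, and a hospital records an outcome $y$. Further registries record binary confounders $c_1,\dots,c_j$. The causal graph has edges $a\to t\to y$ and $t\leftarrow c_i\to y$. Every holder makes errors at unknown rates, and no variable is recorded twice. The graph says that $a$ and $y$ are independent given the true treatment and confounders, so a correct removal of the errors must restore that independence. *When does this requirement determine the error rates, and when it does not, how many variables must be measured again?*

Anonymous (2026) raised the question of when causal structure can replace replication, for sources that answer conditional-independence (CI) queries. Their exact results concern deterministic reversals of answers. For unknown sensitivities and specificities, they prove generic local identifiability in one design with two sources and six queries. We keep their product-channel model and their measure of cost, and let the sources report the causal variables themselves.

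In the registry example, the error rates of the treatment and of all confounders are generically identified when $j=0$ or $j\ge2$. They are not identified when $j=1$. Our contributions, all for a known graph, independent errors and almost every true distribution, are:

- **Classification of binary DAGs.** We determine, for every DAG and every vertex, whether its error rates are globally identified (Thm. 1).
- **Larger state spaces and hidden confounding.** We give the corresponding criterion for DAGs with between $k\ge3$ and $(k-1)^2$ states per variable, and for the CI models of mixed graphs with $k\ge4$ states (Thm. 2).
- **Exact replication cost.** In these settings we count the repeated measurements needed to identify the whole model (Thm. 3). In the DAG settings, the effect of a treatment on a reported outcome needs only the treatment and its direct confounders to be calibrated (Cor. 1).

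## 2 Related Work

Repeated judgments are the classical route to error rates without ground truth (Dawid & Skene, 1979). Three conditionally independent views of a latent variable identify it under rank conditions (Kruskal, 1977; Allman et al., 2009). For binary latent variables with unrestricted dependence, Gu (2022) shows that generic identification needs two measurements of each.

An instrument and an outcome can serve as two of the views (Mahajan, 2006; Hu, 2008), and Kuroki & Pearl (2014) use proxies of a confounder similarly. The one-variable case of Prop. 1 belongs to this line. For a separator of $m$ variables with $k$ states, Kruskal's condition needs the two extra views to have at least $k^m+2$ states between them. We use the product form of the channel instead, so two $k$-state views can suffice for arbitrarily large $m$.

When every variable is misclassified, tree models are understood (Katiyar et al., 2020; Casanellas et al., 2021), the latter through the phylogenetic theorem of Chang (1996). Allman et al. (2015) classify small binary networks with one hidden variable and name graphical identification rules as the eventual goal. We give such rules for networks in which every variable is hidden and measured once. Work on learning the graph under measurement error includes Zhang et al. (2017), for linear models, and Saeed et al. (2020), for specified noise processes.

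## 3 Problem Setup

Let $G$ be a DAG on $V$, or an acyclic directed mixed graph (ADMG), whose bidirected edges represent hidden confounding. *Separation* means d-separation or m-separation, respectively. The variable $X_v$ has $k_v\ge2$ states. We write $\mathcal M(G)$ for the strictly positive laws that satisfy every CI statement given by separation in $G$. "Almost every" refers to Lebesgue measure on the conditional probability tables, or on their ADMG counterparts (App. A).

**Assumption 1 (Independent sources).** The graph and the numbers $k_v$ are known. The reports $Z_v$ are independent given $X$, and $P(Z_v=z\mid X)=A_v(z,X_v)$. Each *channel* $A_v$ is an unknown invertible $k_v\times k_v$ column-stochastic matrix with positive entries.

A *world* is a pair $(\pi,A)$ with $\pi\in\mathcal M(G)$. Its report law is $(\bigotimes_vA_v)\pi$. Another world $(\pi',A')$ is an *alias* if it has the same report law, that is, if

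$$\pi'=\Big(\bigotimes_v g_v\Big)\pi,\qquad g_v=(A'_v)^{-1}A_v. \tag{1}$$

The columns of $g_v$ sum to one. We call $g_v$ *standard* if it is a permutation matrix, in which case it only relabels states.

A vertex $v$ is *calibrated* if, for almost every $\pi$ and every $A$, every alias has $g_v$ standard. It is *ambiguous* if, for almost every $\pi$ and every $A$, the aliases give a continuum of different channels $A'_v$.

A vertex $v$ is *separating* if some two vertices are separated by a set $C\cup\{v\}$ but not by $C$. In a DAG this holds exactly when $v$ lies in an inclusion-minimal separator of two vertices. Equivalently, there are nonadjacent $a,b$ with

$$a\to v\to b,\qquad a\leftarrow v\to b,\qquad\text{or}\qquad a\to c\leftarrow v\to b\ \text{ and }\ c\to b. \tag{2}$$

Lem. 2 proves these equivalences.

## 4 Structural Conditions for Reference-Free Calibration and Replication

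### 4.1 Calibration by One Conditional Independence

A function on $\{0,1\}^m$ is *regular* if it differs at the two ends of every edge of the cube. For $m=3$ and a corner $o$, let $h_J$ be the value of $h$ at $o$ with the coordinates in $J$ flipped, and set

$$\Theta_o(h)=(h_{12}-h_1)(h_{23}-h_2)(h_{13}-h_3)+(h_{13}-h_1)(h_{12}-h_2)(h_{23}-h_3).$$

**Proposition 1 (Every size except two).** *Consider positive laws of binary variables $X_a,X_b,(X_s)_{s\in S}$, with $|S|=m\ge1$, restricted only by $X_a\perp X_b\mid X_S$ and observed as in Assump. 1. Fix a law of $(X_a,X_S)$ for which $h(x)=P(X_a=1\mid X_S=x)$ is regular. If $m=3$, assume also that $\Theta_o(h)\ne0$ for every $o$. For almost every table $P(x_b\mid x_S)$:*

1. *If $m\neq2$, every alias has $g_s$ standard for all $s\in S$.*
2. *If $m=2$, there is a curve of aliases along which both channels vary.*

*Proof sketch.* For a fixed $g$, the independence required of an alias is a linear system in the table of $X_b$. One nonstandard row already gives $2^{m-1}$ independent equations, and these involve only $2m-1$ parameters of $g$. This settles $m\ge4$. For $m=3$ we bound the dimension of every locus on which the system loses rank. The cases $m\le2$ are solved explicitly. See App. C.

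**Remark 1 (A closure phenomenon).** For $m=2$ there are four equations in four error rates, so counting predicts isolated solutions. A solution is an axis-parallel rectangle inscribed in a curve of bidegree $(2,2)$, and a general curve with one such rectangle has a continuum of them. This is the phenomenon behind Poncelet's porism (Griffiths & Harris, 1978). The same biquadratic form appears in the invariant theory of four qubits (Luque & Thibon, 2003).

### 4.2 Exact Classification of Binary DAGs

Fix a topological order. For a vertex $b$, let $N_b$ be its predecessors that are not its parents, and form the moral graph of $b$ and its predecessors. A parent of $b$ is *exposed at $b$* if it has a neighbor in $N_b$ in this graph. Let $B_b$ be the set of vertices of $N_b$ that neighbor a parent of $b$.

Call $b$ *thin* if it has exactly two parents, both exposed at $b$, and $|B_b|=1$. The parents of a thin vertex form an *exceptional pair* if neither is exposed at any other vertex. Exceptional pairs are disjoint.

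**Theorem 1 (Binary classification).** *Let $G$ be a DAG with binary variables, under Assump. 1. A vertex is calibrated if and only if it is separating and belongs to no exceptional pair. Every other vertex is ambiguous.*

*Proof sketch.* The model is defined by one CI statement per vertex, which conditions on the exposed parents. A vertex that is never exposed is never conditioned on, so its channel can be absorbed into $\pi$. At a vertex that is not thin, all exposed parents are calibrated. At a thin vertex, each parent's alternative channel lies on a line, and lines from different vertices meet only at the truth. See App. C.

The criterion can be checked in polynomial time. By the theorem, its outcome does not depend on the chosen order.

### 4.3 Larger State Spaces and Hidden Confounding

**Theorem 2 (Classification without exceptions).** *Under Assump. 1, suppose that either*

*(a) $G$ is a DAG and $k\le k_v\le(k-1)^2$ for all $v$, for some $k\ge3$; or*

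*(b) $G$ is an ADMG and $k_v=k\ge4$ for all $v$.*

*Then a vertex is calibrated if and only if it is separating. Every other vertex is ambiguous.*

*Proof sketch.* The count of equations now succeeds for every $m$. With hidden confounding, a variable's table given its Markov blanket is no longer free. Its highest-order interaction is still free, and this supplies enough equations. See App. B.

**Remark 2 (Range of state spaces).** The bound in (a) cannot be raised to $(k-1)^2+2$. Take a three-vertex chain with $k,L,k$ states and fix the two end channels. Then $\pi$ and the middle channel have $L^2+2L(k-1)-1$ parameters. This exceeds the dimension $k^2L-1$ of the report simplex once $L\ge(k-1)^2+2$.

### 4.4 Exact Replication Cost and Causal Effects

A *replication* is one further report of one variable, through its own unknown channel satisfying Assump. 1. Let $\mathsf R(G)$ be the least number of replications after which, for almost every $\pi$ and all channels, the whole world is determined up to state labels.

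**Theorem 3 (Exact replication cost).** *In the settings of Thms. 1 and 2,*

$$\mathsf R(G)=\#\{\text{non-separating vertices}\}+\#\{\text{isolated vertices}\}+\#\{\text{exceptional pairs}\},$$

*where the last term occurs only in the binary setting.*

*Proof sketch.* A deformation of the channels survives unless one of the deformed variables is measured again. Conversely, two reports of a variable and one report of a neighbor are three conditionally independent views. See App. D.

Let $t$ be a proper ancestor of $y$ in a causal DAG. A *direct confounder* is a parent of $t$ that is also a parent of another vertex on a directed path from $t$ to $y$. The *reported effect* is the map $x_t\mapsto P(Z_y\mid\mathrm{do}(X_t=x_t))$, up to the labels of $X_t$.

**Corollary 1 (Causal effects).** *In the setting of Thm. 1 or Thm. 2(a), the following hold for almost every $\pi$ and every $A$.*

1. *If $t$ and all direct confounders are calibrated, the reported effect is identified without replication.*
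2. *If one of them is non-separating, the reported effect is not identified.*

The two cases are exhaustive when $G$ has no exceptional pair, and always in the setting of Thm. 2(a).

## 5 Exact Examples

Table 1 applies the theorems. Its first and third rows show that deleting one edge can save $n-2$ replications.

**Table 1:** Calibrated vertices and replication costs.

| DAG | Calibrated (binary) | $\mathsf R$, binary | $\mathsf R$, $k\ge3$ states |
|---|---|---|---|
| Complete, $n\ge2$ vertices | none | $n$ | $n$ |
| Complete minus the first-to-last edge, $n=4$ | none | 3 | 2 |
| The same, $n\ge5$ | all but first and last | 2 | 2 |
| Chain, $n\ge3$ | interior vertices | 2 | 2 |
| Registry example, $j=1$ | none | 3 | 2 |
| Registry example, $j\ge2$ | $t,c_1,\dots,c_j$ | 2 | 2 |

For explicit aliases, code the states by $\pm1$ and take

$$\pi(a,x,b)=2^{-m-2}\Big(1+a\sum_s\rho_sx_s\Big)\Big(1+b\sum_s\rho_sx_s\Big),\qquad \rho_s>0,\quad\sum_s\rho_s<1.$$

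Flip $x_s$ with probability $(1-\eta_s)/2$, where $0<\eta_s<1$. Expanding the product shows that the resulting law depends only on the products $\rho_s\eta_s$ and on $\sum_s\rho_s^2$. So there is a continuum of aliases for every $m\ge2$. By Prop. 1, such ambiguity is typical for $m=2$ and confined to a null set for $m\ge3$. In particular, "almost every" cannot be dropped.

## 6 Conclusion

Given a known DAG on binary variables and independent errors, the generically identified error rates are exactly those of the separating vertices outside exceptional pairs. The exception disappears in the two settings of Thm. 2, and in each setting the remaining ambiguity has an exact cost in repeated measurements.

These are population-level results. We have not classified hidden confounding with two or three states, or effects whose only obstruction in Cor. 1 is an exceptional pair. Thm. 2(b) concerns the CI model of an ADMG and does not treat the further constraints of a particular hidden-variable DAG.

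# Appendix

## A Notation, Preliminaries and Proof Roadmap

This appendix reduces the alias problem to a linear system. App. B proves Thm. 2 by a dimension count. App. C proves Prop. 1 and Thm. 1, and App. D proves Thm. 3 and Cor. 1.

### A.1 Graphical facts

Fix a topological order. A *collider path* is a path whose interior vertices are all colliders. For an ancestral set $W$, the *augmented graph* $G_W^a$ joins two vertices when the induced graph $G_W$ has a collider path between them. For a DAG this is the moral graph.

Let $b$ be the last vertex of $W$. Let $D$ consist of $b$ and the vertices joined to it by bidirected paths in $G_W$. Put

$$M=(D\cup\mathrm{pa}(D))\setminus\{b\},\qquad N=W\setminus(M\cup\{b\}).$$

We use four published facts.

- **(F1)** A set separates two others in $G$ exactly when it does so in $G^a_W$, where $W$ is the ancestral closure of the three sets (Richardson, 2003).
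- **(F2)** A positive law lies in $\mathcal M(G)$ exactly when $X_b\perp X_N\mid X_M$ for every *test set* $W$. For ADMGs the test sets are all nonempty ancestral sets (Richardson, 2003). For DAGs we take only the initial segments of the order.
- **(F3)** The model $\mathcal M(G)$ is the diffeomorphic image of an open subset of Euclidean space under a polynomial map. In these coordinates, marginalization to $\mathcal M(G_W)$ for ancestral $W$ is a coordinate projection (Evans & Richardson, 2014). For DAGs the coordinates are the tables.
- **(F4)** A CI statement that holds throughout $\mathcal M(G)$ is a separation. This follows from Meek (1995), applied to the DAG with one hidden parent for each bidirected edge.

A collider path in $G_W$ that starts at $d\in D$, and whose first edge is not of the form $d\to\cdot$, ends in $D\cup\mathrm{pa}(D)$. We call this observation $(*)$. The neighbors of $b$ in $G_W^a$ are exactly $M$.

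Let $S$ be the set of vertices of $M$ with a neighbor in $N$ in $G^a_W$. These are the *exposed* vertices, in agreement with Sec. 4.2. Put $I=M\setminus S$ and $m=|S|$.

**Lemma 1 (Reduced Markov property).** *A positive law lies in $\mathcal M(G)$ exactly when, for every test set,*

$$X_N\perp(X_I,X_b)\mid X_S. \tag{3}$$

*If $v\notin S$, applying a matrix with unit column sums to coordinate $v$ preserves (3), provided the result is positive.*

*Proof.* The set $S$ separates $N$ from $I\cup\{b\}$ in $G_W^a$, so (F1) gives (3). Conversely, (3) implies the statement in (F2) by weak union.

Statement (3) says that for each $x_S$ the matrix $\pi_W(x_N;x_I,x_b)$ has rank one. If $v\notin W$, the marginal $\pi_W$ is unchanged. If $v\in W\setminus S$, each such matrix is multiplied on the left or right, which cannot raise its rank. □

**Lemma 2 (Separating vertices).** *A vertex is separating exactly when it is exposed in some test set. Every non-separating vertex is ambiguous. In a DAG, the descriptions of separating vertices in Sec. 3 agree.*

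*Proof.* Let $v\in S$ neighbor $a\in N$, and put $C=W\setminus\{a,b,v\}$. Then $C\cup\{v\}$ separates $a$ from $b$. The vertex $v$ has a child in $W$, since otherwise $v\in D$ and $(*)$ would exclude its neighbor $a$. So the ancestral closure of $C\cup\{a,b\}$ is $W$. The path $a-v-b$ in $G_W^a$ now shows that $C$ does not separate $a$ from $b$.

Suppose $v$ is never exposed. Let $g^\varepsilon$ replace $X_v$, with probability $\varepsilon$, by an independent uniform value. By Lem. 1, $g^\varepsilon$ preserves $\mathcal M(G)$ for $0\le\varepsilon\le1$. For small $\varepsilon$, the law $g^\varepsilon\pi$ and the channel $A_v(g^\varepsilon)^{-1}$ give an alias, so $v$ is ambiguous. This is the compensation argument of Anonymous (2026, App. F).

If $C\cup\{v\}$ separates two vertices, taking $\varepsilon=1$ shows that they are independent given $X_C$ throughout $\mathcal M(G)$. By (F4), $C$ separates them. Hence $v$ is not separating.

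Finally, let $G$ be a DAG and let $v$ be exposed at $b$. Either $v$ is adjacent in $G$ to some $a\in N$, or it shares a child $c\in\mathrm{pa}(b)$ with such an $a$. This gives a pattern in (2). Each pattern forces $v$ into every separator of $a$ and $b$, and nonadjacent vertices of a DAG have a separator. So $v$ lies in a minimal separator, which in turn makes it separating. □

### A.2 The equations of an alias

Fix a test set with $m\ge1$. Let $\mu$ be the law of $X_S$, and write $\langle f\rangle=\sum_x\mu(x)f(x)$. Define

$$\mathcal H=\{x\mapsto E[\varphi(X_N)\mid X_S=x]:\ \varphi\text{ real-valued}\},\qquad K_{ij}(x)=P(X_I=i,\,X_b=j\mid X_S=x).$$

Below, $g=(g_s)_{s\in S}$ is a family of real invertible matrices with unit column sums. Such a matrix is standard exactly when each row has one nonzero entry, and we call $g$ standard if every $g_s$ is. A *product row* $\ell$ is a row of $\bigotimes_sg_s$, viewed as a function of $x_S$. We say that $g$ *fits* a function $K$ if every product row satisfies $\langle\ell\rangle\neq0$ and

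$$f_{h,K}(\ell):=\langle\ell\rangle\langle\ell hK\rangle-\langle\ell h\rangle\langle\ell K\rangle=0\qquad\text{for all }h\in\mathcal H. \tag{4}$$

These equations are linear in $K$ and unaffected by rescaling rows.

**Lemma 3 (Aliases fit).** *Let $\pi$ and $\pi'$ be positive laws related by (1), and let $\pi$ satisfy (3). Then $\pi'$ satisfies (3) exactly when $(g_s)_{s\in S}$ fits every $K_{ij}$.*

*Proof.* Consider the matrix $\sum_{x_S}\ell(x_S)\pi_W(x)$, with rows indexed by $x_N$ and columns by $(x_I,x_b)$. It differs from a slice of $\pi'_W$ by invertible left and right factors that preserve its total. So its total $\langle\ell\rangle$ is positive, and it has the same rank as that slice.

A matrix with nonzero total has rank one exactly when each entry times the total equals its row sum times its column sum. Multiplying this identity by $\varphi(x_N)$ and summing over $x_N$ gives (4), and indicator functions $\varphi$ recover the identity. □

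Put $k=2$ in the binary setting. Say that $\mathcal H$ *interpolates* if its functions take arbitrary prescribed values on any $k$ states of $X_S$ that differ only in one common coordinate.

**Lemma 4 (Interpolation).** *In all three settings, $\mathcal H$ interpolates for almost every $\pi$.*

*Proof.* Fix $k$ states that differ only in coordinate $s$. We need the corresponding columns of the matrix $\pi(x_N,x_S)$ to be independent. By (F3) its minors are polynomials, so one example in the closure of $\mathcal M(G)$ suffices.

Take a shortest collider path from $s$ to a vertex $a\in N$. Its interior vertices lie outside $N$ and neighbor $a$ in $G^a_W$, so they lie in $S$. Make all variables off the path independent and uniform.

In a DAG the path is an edge or has the form $s\to c\leftarrow a$. In the first case $(X_a,X_s)$ can have any positive law. In the second, for the prescribed value of $x_c$, the matrix $P(x_c\mid x_a,x_s)$ can have any entries in $(0,1)$. Since $k_a\ge k$, both cases allow $k$ independent columns.

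In setting (b), give each edge of the path an independent uniform label in $\mathbb Z_k$. Let each path vertex be the sum of the labels on its path edges. The tail of a directed edge is an endpoint of the path, so it equals that edge's label. Labels of bidirected edges act as hidden parents. This law is therefore a limit of members of $\mathcal M(G)$. Given the interior values, $X_s$ is uniform and $X_a$ is a bijective function of it. □

## B Proof of the Classification for Larger State Spaces

For a set of coordinates $U$, let $\mathcal Z_U$ be the space of arrays in $x_U$ whose sum along each single coordinate vanishes. It is the tensor product of the one-coordinate zero-sum spaces.

**Lemma 5 (One row gives many equations).** *Suppose that $\mathcal H$ interpolates and that all $\langle\ell\rangle\neq0$. Let $\lambda$ be a row of $g_v$ with $r\ge2$ nonzero entries. Consider (4) only for product rows whose $v$-factor is $\lambda$.*

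1. *This system in $K$ has rank at least $(\min(r,k)-1)\prod_{s\ne v}k_s$.*
2. *If all $k_s=k$, its restriction to $\mu^{-1}\mathcal Z_S$ has rank at least $\min(r-1,k-2)\,(k-1)^{m-1}$.*

*Proof.* Write $F=\mu K$ and $x=(i,y)$, where $i=x_v$. Restrict $F$ to $U\otimes Y$, where $U\subseteq\lambda^\perp$ and $Y$ is a space of functions of $y$. Then $\langle\ell K\rangle=0$ for the rows under consideration. The product rows of the other matrices form a basis of the functions of $y$. So the system becomes

$$\sum_i\lambda(i)h(i,y)F(i,y)=0\qquad\text{for all }y\text{ and all }h\in\mathcal H.$$

For part 1, let $Y$ contain all functions. Let $U$ consist of the vectors in $\lambda^\perp$ supported on a fixed set of $\min(r,k)$ points of $\operatorname{supp}\lambda$. Interpolation forces $F=0$, so the rank is at least $\dim U\cdot\dim Y$.

For part 2, take $Y=\mathcal Z_{S\setminus v}$. Interpolation forces $F(i,y)=0$ for $i\in\operatorname{supp}\lambda$. It therefore suffices to choose $U\subseteq\lambda^\perp\cap\mathbf 1^\perp$ on which restriction to $\operatorname{supp}\lambda$ is injective. If $r=k$, take the whole intersection, of dimension at least $k-2$. If $r<k$, take the $(r-1)$-dimensional space of vectors on the support orthogonal to $\lambda$, and use one further coordinate to make each sum zero. □

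**Lemma 6 (Dimension count).** *Fix a law of $(X_N,X_S)$ for which $\mathcal H$ interpolates, and put $p=k_b-1$. In setting (a), or in the binary setting with $m\ge4$, let $(K_1,\dots,K_p)$ range over all tuples of functions. In setting (b), let it range over a translate of $(\mu^{-1}\mathcal Z_S)^p$. For almost every tuple, every $g$ that fits all its members is standard.*

*Proof.* Let $g$ be nonstandard. Let $r\ge2$ be the largest support size among the rows of the $g_s$, attained by a row $\lambda$ of $g_v$. The system of Lem. 5 depends only on $\lambda$ and the rows of the other matrices, each up to scale. There are finitely many choices of $v$ and of the supports. For each choice, these data range over a semialgebraic set of dimension at most

$$d=(r-1)+\sum_{s\ne v}k_s\big(\min(r,k_s)-1\big).$$

For fixed data, the tuple lies in an affine subspace of codimension at least $c$, where $c$ is $p$ times the bound of Lem. 5. If $c>d$, the union of these subspaces has less than full dimension and is null. We check this inequality.

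*Binary, $m\ge4$.* Here $c=2^{m-1}>2m-1=d$.

*Setting (a).* Put $\Pi=\prod_{s\ne v}k_s$ and $\Sigma=\sum_{s\neq v}k_s$. Then $\Sigma\le\Pi$ and $1+\Sigma<2\Pi$. If $r\le k$, then

$$c\ge2(r-1)\Pi>(r-1)(1+\Sigma)\ge d.$$

If $r>k$, put $L=(k-1)^2\ge r$, so that $c\ge L\Pi$. For $m=1$ this exceeds $d=r-1$. For $m\ge2$, using $1\le k_s\le L$,

$$c-d\ \ge\ \sum_{s\ne v}k_s(L+1-k_s)-(r-1)\ \ge\ L-(r-1)>0.$$

*Setting (b).* Here $d=(r-1)(1+(m-1)k)$ and $c\ge(r-1)(k-2)(k-1)^{m-1}$. For $k\ge4$, Bernoulli's inequality gives

$$(k-2)(k-1)^{m-1}\ge2+2(m-1)(k-2)>1+(m-1)k.\qquad\square$$

**Lemma 7 (A free interaction).** *Let $\pi_W\in\mathcal M(G_W)$. For every sufficiently small $\delta\in\mathcal Z_{M\cup\{b\}}$, the law*

$$\pi_\delta=\pi_W+\delta(x_M,x_b)\,\pi(x_N\mid x_M)$$

*lies in $\mathcal M(G_W)$ and has the same marginal on $W\setminus\{b\}$.*

*Proof.* Summing over $x_b$ removes the perturbation. It remains to check (F2) for ancestral sets $W'\subseteq W$ that contain $b$.

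If $D\subseteq W'$, then $W'$ has the same set $M$. Its statement follows from $X_b\perp X_N\mid X_M$, which $\pi_\delta$ satisfies by construction.

Otherwise, let $d$ be the last vertex of $D\setminus W'$, and let $J$ be its proper descendants in $W$. They lie outside $W'$. By the choice of $d$, none is in $D$, and hence none is in $\mathrm{pa}(D)$. So $J\subseteq N$. The vertex $d$ is childless in the ancestral set $W\setminus(J\cup\{b\})$. By $(*)$ and (F1), $\pi(x_{N\setminus J}\mid x_M)$ does not depend on $x_d$. Summing the perturbation over $x_J$ and then over $x_d$ therefore gives zero, so the marginal on $W'$ is unchanged. □

**Proof of Thm. 2.** By Lem. 2, it suffices to show that the exposed vertices of each test set are calibrated. Fix a value $i$ of $X_I$ and consider the tuple $(K_{i1},\dots,K_{ip})$. By Lem. 3, every alias fits it.

In setting (a), fix the tables before $b$ so that $\mathcal H$ interpolates. The entries of the tuple are distinct free entries of the table of $b$, times fixed positive numbers. Lems. 4 and 6 and Fubini's theorem give the result.

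In setting (b), call $\pi$ *bad* if $\mathcal H$ interpolates and some nonstandard $g$ fits the tuple. This is a semialgebraic condition on $\pi_W$. If the bad set had positive measure, it would have nonempty interior. By (F3), a nonempty open subset of $\mathcal M(G_W)$ would then be bad.

Apply Lem. 7 at a point of that subset. The perturbation leaves $\mu$ and $\mathcal H$ fixed, and it moves the tuple through an open subset of a translate of $(\mu^{-1}\mathcal Z_S)^p$. This contradicts Lem. 6. So the bad set is null, and Lem. 4 completes the proof. □

## C Proofs for Binary Variables

Let $Q_s$ be the three-dimensional space of complex quadratic forms in $(z_{s0},z_{s1})$. For $\ell_x=\prod_sz_{s,x_s}$, expanding (4) gives

$$f_{h,K}=\sum_{\{x,y\}}\mu_x\mu_y(h_x-h_y)(K_x-K_y)\,\ell_x\ell_y\ \in\ \bigotimes_sQ_s, \tag{5}$$

where the sum is over unordered pairs. Encode $g_s$ by the form $q_s\in\mathbb P(Q_s)$ whose two roots are its rows. Then $g_s$ is standard exactly when $q_s=z_{s0}z_{s1}$. Evaluation at the two roots identifies $Q_s/q_s$ with $\mathbb C^2$. So (4) says that $f_{h,K}$ vanishes in $\bigotimes_s(Q_s/q_s)$.

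For $m=1$ and regular $h,K$, the form (5) is a nonzero multiple of $z_0z_1$. Hence any fitting $g$ is standard.

### C.1 Two conditioning variables

Let $S=\{u,v\}$, with row variables $z$ for $u$ and $w$ for $v$. Then (5) reads

$$f_{h,K}=\alpha(z)\,w_0w_1+z_0z_1\,\beta(w)+\gamma\,z_0z_1w_0w_1.$$

Here $\gamma$ is a scalar, $\alpha=\alpha_0z_0^2+\alpha_1z_1^2$, and

$$\alpha_i=\mu_{i0}\mu_{i1}(h_{i0}-h_{i1})(K_{i0}-K_{i1}). \tag{6}$$

The form $\beta$ is defined symmetrically.

**Lemma 8 (Two variables).** *Let $h$ and $K$ be regular.*

1. *If $f_{h,K}$ vanishes modulo $(q_u,q_v)$, then $q_u$ lies on the line through $z_0z_1$ and $\alpha$, and $q_v$ lies on the line through $w_0w_1$ and $\beta$. If one of $q_u,q_v$ is standard, so is the other.*
2. *For small real $\tau$, it vanishes modulo $q_u=z_0z_1-\tau\alpha$ and $q_v=w_0w_1-\tau'\beta$, where $\tau'=-\tau/(1+\gamma\tau)$.*

*Proof.* The tensor $f=\alpha\otimes w_0w_1+z_0z_1\otimes(\beta+\gamma w_0w_1)$ has rank two. If $f=q_u\otimes p+p'\otimes q_v$, then $q_u$ and $q_v$ must lie in its column and row spaces. If $q_u=z_0z_1$, then $f\equiv\alpha\otimes w_0w_1$ with $\alpha\not\equiv0$, which forces $q_v=w_0w_1$. The converse is symmetric.

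For part 2, substitution gives $f\equiv(\tau+\tau'+\gamma\tau\tau')\,\alpha\otimes\beta=0$. □

The line for $q_u$ is determined by the ratio $\alpha_0/\alpha_1$. Two lines with different ratios meet only at the standard point.

In part 2, the roots are real and close to $(1,0)$ and $(0,1)$. Scaled to have unit column sums, they give matrices $g_u(\tau)$ and $g_v(\tau)$ that tend to the identity. Both matrices vary with $\tau$.

### C.2 Three conditioning variables

**Lemma 9 (Three variables).** *Let $m=3$. Suppose $h\in\mathcal H$ is regular and $\Theta_o(h)\neq0$ for all $o$. For almost every $K$, every $g$ that fits $K$ is standard.*

*Proof.* For $q\in\mathcal P=\prod_s\mathbb P(Q_s)\cong(\mathbb P^2)^3$, define

$$\Phi_q:\mathbb C^8\to\bigotimes_s(Q_s/q_s),\qquad K\mapsto f_{h,K}.$$

Constants lie in the kernel, so the rank is at most 7. The sets $\mathcal D_j=\{q:\operatorname{rank}\Phi_q\le j\}$ are Zariski closed. Let $q^0$ be the standard point. We bound the dimensions of $\mathcal D_6$, $\mathcal D_5$ and $\mathcal D_4$.

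*Step 1: a triangular subfamily.* Let $\mathcal T\cong(\mathbb P^1)^3$ be the product of the lines

$$q_s=z_{s1}(\bar t_sz_{s0}-t_sz_{s1}),\qquad(t_s:\bar t_s)\in\mathbb P^1.$$

It contains $q^0$, at $t=0$. The space $Q_s/q_s$ has a basis $e_0=[z_{s0}^2],\ e_1$ such that, for every linear form $L$,

$$z_{s1}L\equiv L(t_s,\bar t_s)\,e_1,\qquad z_{s0}L\equiv L(1,0)\,e_0+(\text{a multiple of }e_1).$$

For the indicator $K=\mathbf 1_x$, formula (5) equals $\ell_x\sum_y\mu_x\mu_y(h_x-h_y)\ell_y$. So $\Phi_q$ is triangular for the coordinatewise order, with diagonal entries

$$d_x=\sum_{y\le x}\mu_x\mu_y(h_x-h_y)\prod_{s:\,x_s=1}t_s^{1-y_s}\,\bar t_s^{\,y_s}.$$

Its rank is at least the number of nonzero $d_x$. Regularity of $h$ determines the seven surfaces $\{d_x=0\}$, $x\ne0$, as follows.

- If $x$ has support $\{s\}$, the surface is $t_s=0$.
- If $x$ has support $\{s,s'\}$, then $d_x=c_1t_s\bar t_{s'}+c_2\bar t_st_{s'}+c_3t_st_{s'}$ with $c_1c_2\ne0$. This relates the two coordinates by a Möbius transformation that fixes $0$.
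- The form $d_{111}$ vanishes at $t=0$ and has three nonzero partial derivatives there. A factorization would split the three coordinates between the factors, and the factor vanishing at $0$ would kill a derivative belonging to the other. So $d_{111}$ is irreducible.

These are distinct irreducible surfaces. At a point of $\mathcal D_5\cap\mathcal T$ at least two of the seven forms vanish, so $\dim(\mathcal D_5\cap\mathcal T)\le1$.

At a point of $\mathcal D_4\cap\mathcal T$ at least three vanish, including two of the first two types. Any two surfaces of those types meet in an irreducible curve through $q^0$. Hence every irreducible closed curve in $\mathcal D_4\cap\mathcal T$ contains $q^0$.

*Step 2: ranks six and five.* A general point of $\mathcal T$ has rank 7, so $\dim\mathcal D_6\le5$. A hypersurface in $\mathcal P$ is the zero set of a nonconstant multihomogeneous form, and therefore meets $\mathcal T$ in dimension at least two. By Step 1, $\dim\mathcal D_5\le4$.

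*Step 3: rank four near $q^0$.* Use local coordinates $\xi\in\mathbb C^6$ in which $q_s$ has roots $(1,\xi_{s0})$ and $(\xi_{s1},1)$. Let $x^s$ be $x$ with coordinate $s$ flipped. Evaluating (5) at the product rows gives $\Phi_q=E(\xi)+O(|\xi|^2)$, where

$$(E(\xi)K)_x=\sum_s\xi_{s,x_s}\,\mu_x\mu_{x^s}(h_{x^s}-h_x)(K_{x^s}-K_x).$$

Suppose some corner $o$ has $\xi_{s,o_s}\ne0$ for all three $s$. Name each corner by the coordinates in which it differs from $o$. Take the minor with rows $\varnothing,1,2,3,12$ and columns $1,12,13,23,123$. In this minor, row $\varnothing$ has exactly one nonzero entry, in column $1$. Column $123$ has exactly one nonzero entry, in row $12$. The remaining $3\times3$ determinant equals $\pm\Theta_o(h)\prod_s\xi_{s,o_s}$ times a product of values of $\mu$. So $\operatorname{rank}E(\xi)\ge5$.

Thus $\operatorname{rank}E(\xi)\le4$ forces $\xi_{s0}=\xi_{s1}=0$ for some $s$, say $s=3$. This four-dimensional subspace contains the point with $\xi_{10}=\xi_{20}=0$ and generic $\xi_{11},\xi_{21}$. There $E$ is triangular with six nonzero diagonal entries. Hence $\{\xi:\operatorname{rank}E(\xi)\le4\}$ has dimension at most three.

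This set contains the tangent cone of $\mathcal D_4$ at $q^0$. So every component of $\mathcal D_4$ through $q^0$ has dimension at most three.

*Step 4: rank four globally.* Since $\mathcal D_4\subseteq\mathcal D_5$, its dimension is at most four. We claim that each four-dimensional component $\mathcal Y$ has a constant projection to some factor.

Suppose not. At a general smooth point of $\mathcal Y$, the cotangent spaces of the three factors restrict to nonzero subspaces of dimension at most two. Together these span dimension four, so any two span dimension at least two. Rado's (1942) theorem gives linearly independent representatives of a family of subspaces whenever every $j$ of them span dimension at least $j$. So there are covectors, one from each factor, that are independent on $\mathcal Y$.

The lines with these conormals have a product that meets $\mathcal Y$ transversally. All nearby products of lines then meet $\mathcal Y$. Meeting $\mathcal Y$ is a Zariski closed condition on triples of lines, so every product of lines meets it.

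In particular, $\mathcal Y\cap\mathcal T$ is nonempty, and hence has dimension at least $4+3-6=1$. By Step 1 it contains $q^0$, which contradicts Step 3.

*Step 5: counting.* Let $g$ be nonstandard with all $\langle\ell\rangle\ne0$. Lem. 5, applied to the span of $1$ and $h$, gives $\operatorname{rank}\Phi_q\ge4$.

Set aside the four-dimensional components of $\mathcal D_4$. For $j=4,5,6,7$, the remaining points of rank $j$ form a set of dimension at most $j-1$. Their kernels have dimension $8-j$, so together they fill a subset of $\mathbb C^8$ of dimension at most 7. Its real points are null.

On each of the finitely many components set aside, one factor, say $q_1$, is fixed. If $q_2$ is standard, two parameters remain and the rank is at least four. If $q_2$ is not standard, apply Lem. 5 to a row of $g_2$ with full support. This gives four independent equations that involve only that row and $q_3$, hence three parameters. In both cases the fitted functions form a null set. □

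**Proof of Prop. 1.** Take $N=\{a\}$ and $I=\varnothing$. Then $\mathcal H$ is spanned by $1$ and $h$, and it interpolates. By Lem. 3, part 1 follows from the case $m=1$ above, Lem. 9 and Lem. 6.

For part 2, take $g_s(\tau)$ from Lem. 8. For small $\tau$, the transformed law and the channels $A_sg_s(\tau)^{-1}$ are positive. By Lem. 3 the transformed law satisfies the CI statement. □

### C.3 From one statement to a DAG

**Lemma 10 (Generic upstream laws).** *Let $b$ be a vertex of a binary DAG. The following hold for almost every choice of the tables before $b$.*

1. *If $m=3$, some $h\in\mathcal H$ satisfies the hypotheses of Lem. 9.*
2. *If $m=2$, $I=\varnothing$ and $|B_b|\ge2$, then for one of the two coordinate directions, the two edge differences of $h$ in that direction range over $\mathbb R^2$ as $h$ ranges over $\mathcal H$.*

*Proof.* Both claims follow from the nonvanishing of rational functions of the tables, so one example suffices for each.

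Code states by $\pm1$ and put $\chi_T=\prod_{v\in T}x_v$. Call $T$ *admissible* if its last vertex $c$ precedes $b$ and $T\subseteq\{c\}\cup\mathrm{pa}(c)$. Given coefficients $\theta_T$ on admissible sets, give $c$ the table $\frac12\big(1+\varepsilon\sum_{\max T=c}\theta_T\chi_T\big)$. For nonempty $U\subseteq N$,

$$E[\chi_U\mid x_S]=\varepsilon\sum_{T:\ T\setminus S=U}\theta_T\,\chi_{T\cap S}+O(\varepsilon^2). \tag{7}$$

*Part 1.* Call $s\in S$ *direct* if it is adjacent in $G$ to some $a\in N$, and then give one such set $\{s,a\}$ coefficient 3. Otherwise $s\to c\leftarrow a$ for some $a\in N$ and some direct $c\in S$. Give one such set $\{s,c,a\}$ coefficient 1. Since $m=3$, all indirect vertices use the same $c$. For $\varphi=\sum_{a\in N}x_a$, formula (7) shows that $h/\varepsilon$ tends to

$$h^*=3\sum_{s\text{ direct}}x_s+x_c\sum_{s\text{ indirect}}x_s.$$

This function is regular. The ratio of the two terms of $\Theta_o(h^*)$ is a product, over the three directions, of ratios of differences along opposite parallel edges. With no indirect vertex it equals $1$. With one it equals $-2$ or $-\frac12$. With two it equals $(3+\sigma)/(3-\sigma)$ for some $\sigma\in\{0,\pm2\}$. It is never $-1$, so $h$ works for small $\varepsilon>0$.

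*Part 2.* Write $S=\{u,v\}$. A *family* is a vertex before $b$ together with its parents.

Suppose some family contains $u$, $v$ and a vertex of $N$. Then a set $T_1=\{u,v,a\}$ with $a\in N$ is admissible. Choose $a'\in B_b\setminus\{a\}$, which lies with some $s\in S$ in the family of a vertex $c'$. Put $T_2=\{c',a'\}$ if $c'\in S$, and $T_2=\{c',a',s\}$ otherwise. Then $T_2\cap S$ is a singleton $\{s'\}$, and $T_1\setminus S\ne T_2\setminus S$. Give both sets coefficient 1. By (7), $\mathcal H$ contains functions close to $x_ux_v$ and to $x_{s'}$. Their pairs of differences in direction $s'$ are independent.

Otherwise, choose distinct $a,a'\in B_b$ such that $a,u$ lie in the family of some $c$, and $a',v$ lie in the family of some $c'$. This is possible because both parents are exposed and $|B_b|\ge2$. By the case assumption, $c\ne c'$, $c\neq v$ and $c'\neq u$. Put $U=\{a,c\}\setminus S$ and $U'=\{a',c'\}\setminus S$. These sets differ, since equality would make $a$ and $a'$ parents of each other. Take the law proportional to

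$$(1+\varepsilon\chi_Ux_u)(1+\varepsilon\chi_{U'}x_v).$$

Then $E[\chi_U\mid x_S]=\varepsilon x_u$ and $E[\chi_U\chi_{U'}\mid x_S]=\varepsilon^2x_ux_v$, which again suffices. □

**Proof of Thm. 1.** Non-separating vertices are ambiguous by Lem. 2. For each $b$, fix earlier tables that satisfy Lems. 4 and 10. The functions $K_{i1}$ then vary freely and independently over open sets as the table of $b$ varies. We use Fubini's theorem and Lem. 3 throughout.

*If $b$ is not thin, its exposed parents are calibrated.* For $m\ne2$ this follows from the case $m=1$, Lem. 9 and Lem. 6. Let $m=2$, and note that a generic $h\in\mathcal H$ is regular.

If $I\ne\varnothing$, two values of $i$ give functions $K_{i1}$ whose ratios $\alpha_0/\alpha_1$ in (6) differ for almost every table. If $I=\varnothing$, then $|B_b|\ge2$. By Lem. 10, two regular functions $h$ give different ratios for $\alpha$ or for $\beta$. In either case, one parent's form lies on two different lines through the standard point. By Lem. 8, both parents are standard.

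*The parents of a thin vertex are calibrated unless they form an exceptional pair.* Let $b$ be thin, and let its parent $u$ also be exposed at $b'\neq b$. If $b'$ is not thin, then $u$ is calibrated by the previous step.

If $b'$ is thin, both vertices confine $q_u$ to a line. The earlier line does not depend on the later vertex's table. By (6), the ratio defining the later line is a nonconstant rational function of that table. So the lines differ almost everywhere, and $u$ is calibrated. In both cases Lem. 8 then calibrates the other parent of $b$.

*Exceptional pairs are ambiguous.* Let $\{u,v\}=\mathrm{pa}(b)$ be exceptional, with $B_b=\{a\}$. By (F1), $X_{N\setminus a}\perp X_S\mid X_a$. So $\mathcal H$ is spanned by $1$ and one function $h$, which is regular by Lem. 4. The function $P(X_b=1\mid x_S)$ is also regular for almost every table.

Apply $g_u(\tau)$ and $g_v(\tau)$ from Lem. 8, for small $\tau$. By Lem. 3 they preserve (3) at $b$. By Lem. 1 they preserve it at every other vertex, because $u$ and $v$ are exposed nowhere else. With the channels $A_ug_u(\tau)^{-1}$ and $A_vg_v(\tau)^{-1}$, they give a curve of aliases. □

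## D Proofs of the Replication Cost and the Effect Criterion

**Proof of Thm. 3.** *Lower bound.* The aliases constructed for a non-separating vertex or an exceptional pair transform only those coordinates. They therefore survive replications of other variables. So each non-separating vertex and each exceptional pair needs a replication of its own.

An isolated vertex is non-separating and independent of all others. With two reports it has $2k_v(k_v-1)+k_v-1$ parameters, which exceeds the dimension $k_v^2-1$ of their joint law. So it needs a second replication.

*Upper bound.* Kruskal's (1977) theorem states that a decomposition $\sum_{i=1}^ra_i\otimes b_i\otimes c_i$ is unique, up to order and scaling, if the Kruskal ranks of its three families sum to at least $2r+2$. The Kruskal rank is the largest $j$ such that every $j$ members are linearly independent.

Let $v$ have a neighbor $w$ and a second report $Z'_v$. In every world, $Z_v,Z'_v,Z_w$ are independent given $X_v$. For almost every $\pi$, the laws of $X_w$ given the different values of $X_v$ are pairwise distinct, since this can be arranged using the edge alone. The Kruskal ranks are then $k_v$, $k_v$ and at least 2. So one replication determines $A_v$ up to labels. For an isolated vertex, two replications give three families of rank $k_v$.

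Replicate each non-separating vertex once, each isolated vertex a second time, and one member of each exceptional pair once. Lem. 8 determines the channel of the pair's other member. Thms. 1 and 2 determine the remaining original channels. Inverting them gives $\pi$ and the channels of the replications. □

**Proof of Cor. 1.** *Part 1.* Let $C$ be the vertices other than $t$ on directed paths from $t$ to $y$. Let $P$ be the ancestors of $y$ outside $C\cup\{t\}$. Choose a topological order that lists $P$, then $t$, then $C$, then the rest. Put $O=\mathrm{pa}(C)\cap P$, the adjustment set of Henckel et al. (2022). The tables of $C$ depend on $P$ only through $O$, so the truncated factorization gives

$$P(Z_y\mid\mathrm{do}(x_t))=\sum_{x_O}P(x_O)\,P(Z_y\mid x_t,x_O). \tag{8}$$

We claim that an uncalibrated $w\in O$ has all its neighbors in the moral graph of $P\cup\{t\}$ inside $O$. It is not a neighbor of $t$, since it would then be a direct confounder. Suppose it has a neighbor $w'\in P\setminus O$, and let $c\in C$ be a child of $w$. Then $w$ is exposed at $c$, with $w'\in B_c$.

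Since $w$ is uncalibrated, the variables are binary and $\mathrm{pa}(c)=\{w,v\}$ is an exceptional pair with $B_c=\{w'\}$. As $c\in C$, its other parent $v$ lies in $C\cup\{t\}$. Also $v\ne t$, because $t$ is calibrated. So $v$ has a parent in $C\cup\{t\}$. That parent is a second element of $B_c$, a contradiction.

Let $R$ be the set of calibrated vertices of $O$. The claim and (F1) give $X_{O\setminus R}\perp X_t\mid X_R$. Hence (8) holds in every world with $R$ in place of $O$. The law of $(X_R,X_t,Z_y)$ is obtained by inverting calibrated channels, so the effect is identified.

*Part 2.* Let $v$ be non-separating and equal to $t$ or to a direct confounder. Compute the effect on $X_y$ by adjusting for $\mathrm{pa}(t)$ under the law $g^\varepsilon\pi$ of Lem. 2. The result is a rational function of the tables and $\varepsilon$. We exhibit tables at which its values at $\varepsilon=0$ and $\varepsilon=1$ differ.

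If $v=t$, let only the edges of one directed path from $t$ to $y$ be active, with $X_t$ and $X_y$ dependent. The effect depends on $x_t$ at $\varepsilon=0$ and does not at $\varepsilon=1$.

If $v$ is a direct confounder with a child $c\in C$, let only $v\to t$, $v\to c$ and one directed path from $c$ to $y$ be active. Again make $X_t$ and $X_y$ dependent. At $\varepsilon=0$ the effect does not depend on $x_t$. At $\varepsilon=1$ it equals $P(X_y\mid x_t)$, which does.

So, for almost every $\pi$, the effect is a nonconstant rational function of $\varepsilon$. It takes infinitely many values on the aliases given by small $\varepsilon$. The channel $A_y$ is invertible and unchanged, so the same holds for the reported effect. □
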